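\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bz}{\mathbf{z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Stabilizability Threshold under Uniform
Actuation Unpredictability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller with one scalar input must divide its effort among all the
unstable modes of a vector system. Arya, Chiu and Ranade found the eigenvalue
threshold for second-moment stabilizability when the gain matrix is symmetric
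and the input acts along a fresh, uniformly random direction that is revealed
at each step.

This paper gives a short, self-contained proof of their theorem. Greedy
control of a weighted norm gives each mode a share of the input, and a
max--min argument shows that every division into shares can be realized. Below
the threshold, every mode can be given more than it needs. Above it, every
unstable mode can be given less than it needs, and the corresponding weighted
second moment grows under all strategies once any unstable mode is excited.

The proof uses no Riccati recursion, induction on the dimension, coupling of
subsystems, or dropped controls.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When an actuator changes unpredictably, the controller cannot schedule which
part of the state it will correct next. Arya, Chiu and Ranade~\cite{ACR}
isolated this difficulty in the system
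\begin{equation} \label{eq:system}
  \mathcal{S}: \qquad \bX[n+1] = A\bX[n] + \bB[n]u[n].
\end{equation}
The state $\bX[n]\in\R^d$ is observed exactly, the gain $A$ is symmetric, and
the directions $\bB[n]$ are independent and uniform on the unit sphere. The
controller sees $\bB[n]$ before it picks the scalar $u[n]$.

They showed that, for nonsingular $A$ with $m$ eigenvalues of magnitude
greater than one and none of magnitude one, $\mathcal{S}$ is second-moment
stabilizable if
\[
  r=\frac{m-1}{\sum_{i:|\lambda_i|>1}\lambda_i^{-2}}<1,
\]
and only if $r\le 1$. The condition $r<1$ can be rearranged as
\begin{equation} \label{eq:budget}
  \sum_{i:|\lambda_i|>1}\big(1-\lambda_i^{-2}\big)<1 .
\end{equation}
In this form it reads as a budget. An unstable mode stops growing when a
fraction $1-\lambda_i^{-2}$ of its second moment is removed at each step, and
a single input can supply fractions that add up to one. We turn this reading
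directly into a proof.

\subsection{Related work}

Limits on control with random parameters go back at least to the uncertainty
threshold principle~\cite{AKG}, and also arise when control packets are
lost~\cite{Schenato}. Hariyoshi, Ranade and Sahai~\cite{HRS} treated a version
of~\eqref{eq:system} in which the state is randomly rotated after each step.
The view of stabilization as the allocation of a limited resource is familiar
from networked control; see, e.g.,~\cite{QGC}.

The closest work is~\cite{ACR}, which contains the only earlier proof of the
theorem that we know of. It looks for positive weights that a Riccati
recursion reproduces up to a scalar. These exist only under an extra condition
on the eigenvalues, and they are obtained by a nested induction that tracks
the continuity and monotonicity of implicitly defined functions. Necessity
then takes a second induction, on the dimension, and a coupling with embedded
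subsystems. Sufficiency in the presence of stable modes takes a second version
of the Riccati analysis, for a controller that sometimes drops its input.

We keep three ideas of~\cite{ACR}: greedy control of a diagonally weighted
norm, the sign symmetry that removes cross terms, and the choice of weights to
match prescribed expectations. Our Lemma~\ref{lem:step} is the one-step
computation behind their recursion, and Lemma~\ref{lem:shares} is their
Lemma~5.2 with zero entries allowed. Both are proved in full here.

The max--min argument for Lemma~\ref{lem:shares} is adapted from Wielandt's
proof of the Perron--Frobenius theorem~\cite{Wielandt}. The map in that lemma
also gives the eigenvalues of the spatial sign covariance matrix in
statistics, where it is known to be injective~\cite{DTV}; we need only that it
is onto. Iterating one-step upper and lower bounds is a standard Lyapunov
technique, used for systems with multiplicative noise in, e.g.,~\cite{JNW}.

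\subsection{Main contributions}

Our contribution is a simpler proof of~\cite[Thm.~3.1]{ACR}. It rests on two
changes.

First, we do not ask the modes to evolve at a common rate. It is enough that
their rates lie on the same side of one. This freedom lets us give the stable
modes positive weight when proving sufficiency and zero weight when proving
necessity. The extra eigenvalue condition, the subsystems and the dropped
controls are then unnecessary. Second, we obtain the weights from one
maximization over a simplex, which replaces the nested induction.

Section~\ref{sec:setup} fixes the model and Section~\ref{sec:results} states
the theorem. Section~\ref{sec:2d} computes the effect of one step and
illustrates it in the plane. Section~\ref{sec:proof} completes the proof, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Setup}
\label{sec:setup}

We consider~\eqref{eq:system} with a deterministic initial state $X[0]$. A
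\emph{strategy} chooses each $u[n]$ as a measurable function of the states and
directions up to time $n$ and of the earlier controls. Under every strategy,
therefore, $\bB[n]$ is independent of $\bX[n]$. An orthogonal change of
coordinates preserves both the Euclidean norm and the law of the directions,
so we take
\[
  A=\mathrm{diag}(\lambda_1,\dots,\lambda_d).
\]

\begin{definition}
The system $\mathcal{S}$ is \textbf{second-moment stabilizable} if, from every
initial state, some strategy achieves
$\limsup_{n\to\infty}\E\|\bX[n]\|^2<\infty$.
\end{definition}

\emph{Notation:} We write $x_i$ for the coordinates of a vector $X$, and
$\bB=(\bb_1,\dots,\bb_d)$ for a uniform point of the unit sphere. Let $\Delta$
be the set of vectors in $\R^d$ with nonnegative entries that sum to one. For
a nonzero vector $p$ of nonnegative \emph{weights}, define
\begin{equation} \label{eq:shares}
  V_p(X):=\sum_{i=1}^d p_ix_i^2,
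  \qquad
  v_i(p):=\E\left[\frac{p_i\bb_i^2}{V_p(\bB)}\right].
\end{equation}
Almost surely no $\bb_i$ is zero, so the denominator is positive. We call
$v_i(p)$ the \emph{share} of mode $i$. The shares sum to one, they do not
change when $p$ is rescaled, and $v_i(p)>0$ exactly when $p_i>0$.

\section{Main Results}
\label{sec:results}

\begin{theorem}[{cf.~\cite[Thm.~3.1]{ACR}}] \label{thm:main}
Let $U:=\{i:|\lambda_i|>1\}$ and $m:=|U|$, and set
\[
  r:=\frac{m-1}{\sum_{i\in U}\lambda_i^{-2}},
\]
with $r:=0$ if $m=0$.
\begin{enumerate}
\item If $r<1$, then there is a strategy under which $\E\|\bX[n]\|^2\to0$
exponentially fast from every initial state.
\item If $r>1$ and $x_i[0]\ne0$ for some $i\in U$, then
$\E\|\bX[n]\|^2\to\infty$ at least exponentially fast under every strategy.
\end{enumerate}
In particular, $\mathcal{S}$ is second-moment stabilizable if $r<1$, and only
if $r\le1$.
\end{theorem}

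The condition on $X[0]$ in the second part cannot be weakened: if it fails,
the zero control keeps the state bounded. Eigenvalues equal to $0$ or $\pm1$
are allowed and need no separate argument.

The proof has three steps. Lemma~\ref{lem:step} shows that the best expected
value of $V_p$ after one step is obtained by multiplying its $i$th term by
$\lambda_i^2(1-v_i(p))$. Lemma~\ref{lem:shares} shows that the shares can be
prescribed freely. One explicit choice of shares then proves each part of the
theorem.

\section{An Illustrative 2D Example}
\label{sec:2d}

The example and the general proof both start from the following lemma, which
holds in every dimension.

\begin{lemma} \label{lem:step}
Let $p\in\Delta$ and $\gamma_i:=\lambda_i^2(1-v_i(p))$. Under every strategy,
\begin{equation} \label{eq:step}
  \E\,V_p(\bX[n+1])\;\ge\;\E\sum_{i=1}^d\gamma_i\,p_i\,\bx_i[n]^2 ,
\end{equation}
and equality holds when $u[n]$ is the greedy control
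\begin{equation} \label{eq:greedy}
  u^\star[n]:=-\frac{\sum_i p_i\lambda_i\bx_i[n]\,\bb_i[n]}{V_p(\bB[n])}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\bZ:=A\bX[n]$ and suppress the time index. Completing the square in $u$
gives
\begin{align*}
  V_p(\bZ+\bB u)={}&\left[V_p(\bZ)
     -\frac{\big(\sum_i p_i\bz_i\bb_i\big)^2}{V_p(\bB)}\right]\\
   &+V_p(\bB)\,(u-u^\star)^2 .
\end{align*}
Both summands are nonnegative, and the second vanishes when $u=u^\star$. For
$i\ne j$, the variable $p_ip_j\bb_i\bb_j/V_p(\bB)$ is bounded and odd in
$\bb_i$, so it has mean zero. Since $\bB$ is independent of $\bZ$, the
conditional mean of the bracket given $\bZ$ is therefore
$\sum_i p_i\bz_i^2(1-v_i(p))$. Substitute $\bz_i=\lambda_i\bx_i[n]$ and take
expectations.
\end{IEEEproof}

The rest of this section is motivation and is not used later. For $d=2$ the
shares are explicit:
\[
  v_1(p)=\frac1{2\pi}\int_0^{2\pi}\!\!
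  \frac{p_1\cos^2\theta\;d\theta}{p_1\cos^2\theta+p_2\sin^2\theta}
  =\frac{\sqrt{p_1}}{\sqrt{p_1}+\sqrt{p_2}} .
\]
Any desired shares $(t_1,t_2)$ are thus produced by weights proportional to
$(t_1^2,t_2^2)$. For nonzero $\lambda_1,\lambda_2$, the weights proportional
to $(\lambda_1^4,\lambda_2^4)$ used in~\cite{ACR} give
\[
  \gamma_1=\gamma_2=\big(\lambda_1^{-2}+\lambda_2^{-2}\big)^{-1}.
\]
By Lemma~\ref{lem:step}, the system is stabilizable exactly when this number
is at most one, which is~\cite[Thm.~4.1]{ACR}.

\begin{remark}
In higher dimensions, equal factors $\gamma_i$ may be unattainable. For
$A=\mathrm{diag}(1.2,1.2,0.5)$, a common factor would be at most $1/4$, and
each of the first two modes would need a share above $1/2$. Yet equal weights
give each mode the share $1/3$. The factors are then $0.96$, $0.96$ and $1/6$,
so greedy control stabilizes the system.
\end{remark}

\section{Proof of Thm.~\ref{thm:main}}
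\label{sec:proof}

\begin{lemma} \label{lem:shares}
For every $t\in\Delta$ there is a $p\in\Delta$, with the same support as $t$,
such that $v_i(p)=t_i$ for all $i$.
\end{lemma}

\begin{IEEEproof}
Let $I:=\{i:t_i>0\}$. The shares are continuous in $p$, by bounded
convergence. Hence
\[
  f(p):=\min_{i\in I}\frac{v_i(p)}{t_i}
\]
attains a maximum $c$ on the compact set of $p\in\Delta$ that vanish outside
$I$. Fix a maximizer $p$. Since $f$ is positive exactly when all the weights
indexed by $I$ are positive, $p$ has support $I$.

Suppose that $v_j(p)>ct_j$ for some $j\in I$. Lower $p_j$ by an amount small
enough to preserve this inequality. The denominator in~\eqref{eq:shares}
strictly decreases almost surely, so $v_i$ strictly increases for every other
$i\in I$. After rescaling the weights to sum to one we have $f>c$, a
contradiction.

Thus $v_i(p)=ct_i$ for all $i$, and summing over $i$ gives $c=1$.
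\end{IEEEproof}

To prove the theorem, define the \emph{demand} of mode $i$ and the total
demand by
\[
  a_i:=\begin{cases}1-\lambda_i^{-2}, & i\in U,\\ 0, & i\notin U,\end{cases}
  \qquad \sigma:=\sum_{i=1}^d a_i .
\]
If $m\ge1$ then $\sigma-1=(r-1)\sum_{i\in U}\lambda_i^{-2}$, and if $m=0$ then
$\sigma=r=0$. So $\sigma-1$ and $r-1$ have the same sign.

\subsection{Case 1: $r<1$}

Apply Lemma~\ref{lem:shares} with
\[
  t_i:=a_i+\frac{1-\sigma}{d}.
\]
Every $t_i$ is positive, hence so is every $p_i$. Moreover
$\gamma_i=\lambda_i^2(1-t_i)<1$ for every $i$: if $i\in U$ then
$1-t_i<\lambda_i^{-2}$, and otherwise $\gamma_i\le1-t_i<1$. Let
$\gamma:=\max_i\gamma_i<1$. Under the greedy control~\eqref{eq:greedy},
Lemma~\ref{lem:step} gives $\E\,V_p(\bX[n+1])\le\gamma\,\E\,V_p(\bX[n])$.
Therefore
\[
  \big(\min_i p_i\big)\,\E\|\bX[n]\|^2\le\E\,V_p(\bX[n])
  \le\gamma^n\,V_p(X[0]),
\]
which proves the first part.

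\subsection{Case 2: $r>1$}

Apply Lemma~\ref{lem:shares} with
\[
  t_i:=a_i/\sigma .
\]
Now $p$ has support $U$. For $i\in U$ we have $t_i<a_i$, so
$\gamma_i=\lambda_i^2(1-t_i)>1$. Let $\gamma:=\min_{i\in U}\gamma_i>1$. Under
every strategy, Lemma~\ref{lem:step} gives
$\E\,V_p(\bX[n+1])\ge\gamma\,\E\,V_p(\bX[n])$. Therefore
\[
  \E\|\bX[n]\|^2\ge\E\,V_p(\bX[n])\ge\gamma^n\,V_p(X[0]).
\]
Since $x_i[0]\neq0$ for some $i\in U$, we have $V_p(X[0])>0$. This proves the
second part, and the theorem. \hfill\IEEEQED

\section{Conclusions and Future Work}
\label{sec:conclusion}

The threshold of Arya, Chiu and Ranade is the point at which the demands of
the unstable modes exhaust one unit of control, as in~\eqref{eq:budget}. Once
$A$ is diagonal, the proof uses only two facts about the law of $\bB$: almost
surely no coordinate is zero, and changing the sign of any one coordinate
preserves the law. For diagonal $A$, Theorem~\ref{thm:main} therefore holds
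for all i.i.d.\ actuation vectors with these two properties.

Like the original theorem, Theorem~\ref{thm:main} makes no claim at $r=1$. If
$r=1$ and all modes are unstable, the choice $t_i=a_i$ makes every $\gamma_i$
equal to one, so greedy control keeps the second moment bounded. We do not
treat the other systems with $r=1$. Nor do we treat non-symmetric gains, for
which the sign symmetry used in Lemma~\ref{lem:step} can fail in an
eigenbasis.

\begin{thebibliography}{9}

\bibitem{ACR}
R.~Arya, C.-Y. Chiu, and G.~Ranade, ``Stabilizability of vector systems with
uniform actuation unpredictability,'' arXiv:2105.04652, 2021.

\bibitem{AKG}
M.~Athans, R.~Ku, and S.~Gershwin, ``The uncertainty threshold principle: Some
fundamental limitations of optimal decision making under dynamic
uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~22, no.~3,
pp.~491--495, 1977.

\bibitem{Schenato}
L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S. Sastry,
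``Foundations of control and estimation over lossy networks,'' \emph{Proc.
IEEE}, vol.~95, no.~1, pp.~163--187, 2007.

\bibitem{HRS}
E.~Hariyoshi, G.~Ranade, and A.~Sahai, ``Vector control systems with
unpredictable actuation,'' in \emph{Proc. 53rd Allerton Conf. on
Communication, Control, and Computing}, 2015.

\bibitem{QGC}
L.~Qiu, G.~Gu, and W.~Chen, ``Stabilization of networked multi-input systems
with channel resource allocation,'' \emph{IEEE Trans. Autom. Control},
vol.~58, no.~3, pp.~554--568, 2013.

\bibitem{Wielandt}
H.~Wielandt, ``Unzerlegbare, nicht negative Matrizen,'' \emph{Math. Z.},
vol.~52, pp.~642--648, 1950.

\bibitem{DTV}
A.~D\"urre, D.~E. Tyler, and D.~Vogel, ``On the eigenvalues of the spatial
sign covariance matrix in more than two dimensions,'' arXiv:1512.02863, 2015.

\bibitem{JNW}
H.~Jia, Y.-H. Ni, and G.~Wang, ``Stabilizing rate of stochastic linear systems
with multiplicative noise,'' arXiv:2512.06349, 2025.

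\end{thebibliography}

\end{document}
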